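# Shattering Patterns: A Sample Complexity Theory for Any Number of Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks are specified by several hypothesis classes at once. Some classes describe how the labels are generated, and others supply the benchmarks, distinguishers or subpopulations used to evaluate the model. Hu and Peale (2023) characterized three such tasks by the sizes of the sets that two classes shatter together. We show that joint shattering governs all tasks of this form.

We allow any number of classes and an arbitrary loss on finite sets of labels and predictions, and we ask for small expected loss against all benchmarks simultaneously. We prove an exact formula for the limiting minimax error. It is the larger of two numbers: the error forced by a single individual, and the largest value of a *pattern*, a small game, that the classes shatter on arbitrarily large sets. For classes over finite alphabets, the sample complexity is at most linear in the corresponding mutual dimension. The formula extends to real-valued classes with no loss in scale, and it has an online analogue.

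Consequently, for fixed finite alphabets, one finite list of obstructions determines the learnability of every task. It is decidable whether learnability of one task always implies learnability of another, and every such implication holds with at most quadratic overhead in sample complexity at constant accuracy. In particular, sample complexity duality is decidable. Our main tool is a regularity lemma that holds for every hypothesis class, with no assumption on its dimension.

## 1 Introduction

In PAC learning [Val84], a learner sees i.i.d. pairs $(x,y)$ of individuals and labels and must output a model $f$ that performs well on new individuals. For a single binary hypothesis class, VC theory identifies the only possible obstacle: the class may realize all labelings of arbitrarily large sets [VC71, BEHW89].

Many recent tasks involve several classes. In comparative learning [HP23], the labels come from a *source class* $S$ and the model competes with a *benchmark class* $B$. In realizable multiaccuracy and multicalibration [HKRR18, HPR22], the benchmarks are replaced by distinguishers. In multi-group learning [RY21, TH22], the model competes with every hypothesis of one class on every group from another.

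Hu and Peale [HP23] discovered that such a task can be learnable even when each class has infinite dimension. They characterized comparative learning by the *mutual VC dimension*, and realizable multiaccuracy and multicalibration by the *mutual fat-shattering dimension*. They also suggested that these tasks are a small part of a much larger family.

The purpose of this paper is to characterize such a family in one theorem. Each task above measures a model by

$$\mathrm{err}(f)=\sup_{b\in B}\ \mathbb E\big[\ell(f(x),y,b(x))\big]\tag{1}$$

for some function $\ell$, assuming that the labels are consistent with some $s\in S$. Several classes in the same role are handled by taking their product. We determine when (1) can be made small, for every $\ell$, $S$ and $B$.

### 1.1 From Mutual Dimensions to Patterns

Suppose $S$ realizes every assignment of symbols from a set $V$ to a large set $T$ of individuals, and $B$ realizes every assignment of symbols from a set $W$. An adversary can then choose the label distributions on $T$ independently, using $V$. After seeing the model, it can choose the worst symbol of $W$ separately at each individual.

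In general, the adversary can do more. It may have several pairs $(V_j,W_j)$ available on the *same* set $T$. If they produce the same label frequencies, the learner cannot tell which pair is in use, and one prediction must serve for all of them. We call such a collection of pairs a *pattern*. Its *value* is the loss that it forces on an unseen individual, and its *dimension* is the largest size of a set on which it is available. For comparative learning, the pattern $V=W=\{-1,1\}$ has value $1/2$, and its dimension is the mutual VC dimension.

We show that this attack and the attack using a single individual are the only ones:

$$\text{limiting minimax error}=\max\{\text{one-individual error},\ \text{largest value of a pattern of infinite dimension}\}.\tag{2}$$

The difficulty is the upper bound. Uniform convergence can fail for every class involved, and different benchmarks can demand conflicting predictions at the same individual.

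Our solution starts from a fact about a single, arbitrary class. From a bounded sample one can enclose the unknown hypothesis in a *box*, which lists possible symbols for each individual, so that the class realizes the whole box on almost all of a fresh sample. Where several such boxes overlap, they exhibit a pattern of large dimension, whose value is therefore controlled. Our learner collects boxes, calibrates a label predictor against them, and plays the resulting small game at each individual.

### 1.2 Our Contributions

**An exact characterization.** We prove (2) for all tasks over finite alphabets (Corollary 3.3). Let $d^*$ be the largest dimension of a pattern of positive value. At any sufficiently small constant accuracy, a learnable task has sample complexity $O(d^*+1)$ and $\Omega(\sqrt{d^*})$. The lower bound is $\Omega(d^*)$ for deterministic or unrestricted labels.

**A finite basis, and duality.** For fixed alphabets there are finitely many *canonical* tuples of classes, and a task is learnable exactly when it is learnable on each canonical tuple contained in the given one (Theorem 6.1). Implications between tasks are therefore decidable and automatically sample-efficient (Corollary 6.2). Hu and Peale settled sample complexity duality separately for each of their tasks. For finite tasks in the distribution-free setting, it becomes a finite computation.

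**Real-valued classes and online learning.** Formula (2) remains exact for real-valued classes (Theorem 7.1). A formula with trees in place of sets gives the limiting online regret (Theorem 8.1).

**New rates.** Even with $d^*=1$, a task with $r$ possible predictions can need $\Omega(\varepsilon^{-r})$ data points (Appendix A.1). The exponent in our upper bound is thus optimal up to an additive constant in the worst case.

For particular tasks, including those of [HP23], our dependence on $\varepsilon$ is worse than what is known. We do not address running time. We also do not cover tasks outside the form (1), such as proper learning or agnostic multiaccuracy.

### 1.3 Related Work

The closest work is [HP23], whose upper bounds reduce to learning partial concept classes [AHHM21]. Objectives such as (1) are studied as multi-objective learning [LNPR22, HJZ23], in the tradition of Blackwell approachability [Bla56]. Those guarantees depend on the size or complexity of the family of objectives. The same is true of recent optimal bounds for multicalibration [CLNR26, NR26] and multi-group learning [Oko26]. For one real-valued class, the exact scales of learnability and uniform convergence are known [Lon01, AMMSW26, AHMW26].

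Our proofs borrow several ideas. The regularity lemma combines the entropy argument behind pinning lemmas [Mon08, RT12] with a weighted form of Pajor's lemma [Paj85]. Running a rule on all labelings of an unlabeled sample is the technique of [HKLM22], also used in [HP23]. Calibrating and then post-processing follows [HKRR18, GKRSW22]. Treating frequent individuals separately before rounding is discussed in [NR26]. Our online proof uses the constructions of [Lit88, BPS09].

### 1.4 Paper Organization

Section 2 defines tasks and patterns. Section 3 states the characterization and proves the lower bound. Sections 4 and 5 prove the regularity lemma and the upper bound. Sections 6, 7 and 8 treat the finite basis, real-valued classes and online learning. Appendix A works out two examples.

## 2 Preliminaries

Let $X$ be a non-empty set of individuals. As in [HP23], data distributions have countable support. All classes are non-empty. For $H\subseteq\Omega^X$, we write $H|_T$ for its set of restrictions to $T$, and $H(x)=\{h(x):h\in H\}$. The distributions on a finite set $Y$ form the simplex $\Delta(Y)$, with the $\ell_1$ distance, and $\delta_y$ is the point mass at $y$. We write $u_+=\max\{u,0\}$. A supremum of losses over an empty set is $-1$.

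### 2.1 A General Learning Task

**Definition 2.1 (Finite task).** A *finite task* consists of:

- finite sets $Y$ of labels and $A$ of predictions;
- a finite source alphabet $\Gamma$, with a finite, possibly empty, set $C_v\subseteq\Delta(Y)$ for each $v\in\Gamma$;
- a finite benchmark alphabet $\Sigma$ and a loss $\ell:A\times Y\times\Sigma\to[-1,1]$.

Let $S\subseteq\Gamma^X$ and $B\subseteq\Sigma^X$. For a distribution $\mu$ on $X\times Y$, let $\nu$ be its marginal on $X$, and let $p_x$ be the conditional distribution of $y$ given $x$. We call $\mu$ *consistent* if some $s\in S$ satisfies $p_x\in\mathrm{conv}(C_{s(x)})$ whenever $\nu(x)>0$.

For $f:X\to A$, define $\mathrm{err}_\mu(f)$ by (1). Let

$$R_n=\inf_{\text{learners}}\ \sup_{\mu\text{ consistent}}\mathbb E[\mathrm{err}_\mu(f)],\qquad R_\infty=\lim_{n\to\infty}R_n,$$

where a possibly randomized learner outputs $f$ from $n$ i.i.d. data points. The task is *learnable* for $(S,B)$ if $R_\infty\le0$.

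The set $C_v=\{\delta_y\}$ prescribes a deterministic label, and $C_v=\{p\}$ prescribes a noisy one. The set of all point masses leaves the label unrestricted, and $C_v=\emptyset$ represents the undefined value of a partial hypothesis. A task is *plain* if every $C_v$ consists of point masses.

The following examples have $Y=\{-1,1\}$, with real values restricted to finite subsets of $[-1,1]$.

| Task | Benchmark symbol $w$ | Loss |
|---|---|---|
| Comparative learning | $b(x)$ | $\mathbf 1(a\ne y)-\mathbf 1(w\ne y)$ |
| Correlation maximization | $b(x)$ | $y(w-a)/2$ |
| Comparative regression, $0\le L\le1$ | $b(x)$ | $L(y,a)-L(y,w)$ |
| Multiaccuracy | $\sigma b(x)$, for $\sigma\in\{\pm1\}$ | $(a-y)w/2$ |
| Multicalibration | $(b(x),\sigma)$, for $\sigma\in\{\pm1\}^A$ | $\sigma(a)(a-y)b(x)/2$ |
| Multi-group learning | $g(x)h(x)\in\{0,\pm1\}$ | $\mathbf 1(w\ne0)\big(\mathbf 1(a\ne y)-\mathbf 1(w\ne y)\big)$ |

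### 2.2 Patterns and Their Dimensions

For $p\in\Delta(Y)$ and non-empty $W\subseteq\Sigma$, put

$$\ell(a,p,W)=\max_{w\in W}\mathbb E_{y\sim p}[\ell(a,y,w)].$$

This function is convex and $1$-Lipschitz in $p$. For $V\subseteq\Gamma$, put $C_V=\bigcup_{v\in V}C_v$. Let $\mathcal Q$ be the set of pairs $(V,W)$ of non-empty sets $V\subseteq\Gamma$ and $W\subseteq\Sigma$.

**Definition 2.2 (Pattern).** A *pattern* is a non-empty set $P=\{(V_1,W_1),\dots,(V_r,W_r)\}\subseteq\mathcal Q$. It *shatters* a finite set $T\subseteq X$ if

$$V_j^T\subseteq S|_T\quad\text{and}\quad W_j^T\subseteq B|_T\qquad\text{for every }j.$$

Its *dimension* $\dim_P(S,B)$ is the supremum of the sizes of such sets. Its *value* is

$$\mathrm{val}(P)=\max_{\lambda,\pi_1,\dots,\pi_r}\ \min_{a\in A}\ \sum_{j=1}^r\lambda_j\,\mathbb E_{p\sim\pi_j}[\ell(a,p,W_j)].\tag{3}$$

Here $\lambda\in\Delta([r])$, and the $\pi_j\in\Delta(C_{V_j})$ must all have the same mean $\mathbb E_{p\sim\pi_j}[p]$.

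There are finitely many patterns. Their values do not depend on the classes, and their dimensions do not depend on the loss. The *one-individual error* is

$$\gamma_{\rm pt}=\sup\Big\{\min_{a\in A}\ell(a,p,B(x)) : x\in X,\ s\in S,\ p\in\mathrm{conv}(C_{s(x)})\Big\}.$$

For $d\in\{1,2,\dots,\infty\}$, define

$$\gamma(d)=\max\big\{\gamma_{\rm pt},\ \max\{\mathrm{val}(P):\dim_P(S,B)\ge d\}\big\}.$$

### 2.3 Standard Tools

Unless stated otherwise, implicit constants depend only on the task. We use Carathéodory's theorem, Ramsey's theorem and the following results.

- **Bounded differences [McD89].** Suppose $F$ is a function of independent variables, and changing the $i$-th variable changes $F$ by at most $c_i$. Then each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $\exp(-2t^2/\sum_i c_i^2)$.
- **Minimax [Fan53].** For any family of continuous affine functions $g_i$ on a compact convex set, $\min_z\sup_i g_i(z)=\sup_\lambda\min_z\sum_i\lambda_ig_i(z)$, where $\lambda$ ranges over finitely supported distributions.
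- **Hoffman's bound [Hof52].** For each feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest violation.
- **Hedge [FS97].** With $N$ experts and losses in $[-1,1]$, there is an online rule for mixing experts whose total loss over $k$ rounds exceeds that of the best expert by $O(\sqrt{k\ln N})$.

## 3 Sample Complexity of Finite Tasks

Fix a finite task and arbitrary classes $S\subseteq\Gamma^X$ and $B\subseteq\Sigma^X$.

**Theorem 3.1 (Upper bound).** For every integer $d\ge1$ and every $\varepsilon\in(0,1/2)$, there is a learner that uses

$$O\big(d\,\varepsilon^{-|A|-29}+\varepsilon^{-|Y|-12}\big)$$

data points and satisfies $\mathbb E[(\mathrm{err}_\mu(f)-\gamma(d))_+]\le\varepsilon$ for every consistent $\mu$.

**Theorem 3.2 (Lower bound).** For all integers $d\ge1$ and $n\ge0$, we have $R_n\ge\gamma(d)-n(n+1)/d$. For a plain task, $R_n\ge\gamma(d)-2n/d$.

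**Corollary 3.3.** We have $R_\infty=\gamma(\infty)$.

Let $d^*$ be the largest dimension of a pattern of positive value, or $0$ if there is none. The task is learnable if and only if $\gamma_{\rm pt}\le0$ and $d^*<\infty$. In that case, expected error $\varepsilon$ is achieved with

$$O\big((d^*+1)\varepsilon^{-|A|-29}+\varepsilon^{-|Y|-12}\big)$$

data points. For $\varepsilon$ below a constant, it requires $\Omega(\sqrt{d^*})$ data points, and $\Omega(d^*)$ if the task is plain.

*Proof.* There are finitely many patterns, so $\gamma(d)=\gamma(\infty)$ for all large $d$. The two theorems then give $R_\infty=\gamma(\infty)$. For the sample bounds, use $d=d^*+1$ in Theorem 3.1 and, if $d^*\ge1$, use $d=d^*$ in Theorem 3.2. The positive pattern values are bounded below by a constant. ∎

By Markov's inequality, Theorem 3.1 also gives high-probability guarantees. Since errors are bounded, defining learnability with a failure probability gives the same characterization.

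*Proof of Theorem 3.2.* Distributions supported on one individual show that $R_n\ge\gamma_{\rm pt}$. Now let $P$ shatter a set $T$ of size $d$. We may assume $\mathrm{val}(P)>-1$. Let $\lambda,\pi_1,\dots,\pi_r$ attain (3), with common mean $\bar p$.

Draw $j\sim\lambda$, and then draw $p_x\sim\pi_j$ independently for $x\in T$. Let $\mu$ have the uniform marginal on $T$ and label distributions $p_x$. It is consistent because $V_j^T\subseteq S|_T$. Because $W_j^T\subseteq B|_T$, every model satisfies

$$\mathrm{err}_\mu(f)\ge\frac1d\sum_{x\in T}\ell(f(x),p_x,W_j).$$

Let $x_1,\dots,x_n$ be the sampled individuals, and let $x_0$ be another uniform element of $T$. Let $E$ be the event that $x_0,\dots,x_n$ are distinct. Given $E$, the observed labels are i.i.d. with law $\bar p$, whatever the values of $j$ and $p_{x_0}$. Hence $f(x_0)$ is conditionally independent of $(j,p_{x_0})$, and the conditional expectation of $\ell(f(x_0),p_{x_0},W_j)$ is at least $\mathrm{val}(P)$. Therefore

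$$\mathbb E[\mathrm{err}_\mu(f)]\ge\mathrm{val}(P)-2\Pr[\neg E]\ge\mathrm{val}(P)-n(n+1)/d.$$

For a plain task, each $\pi_j$ is determined by its mean, so all $\pi_j$ coincide. The same argument then works with $E=\{x_0\notin\{x_1,\dots,x_n\}\}$, which fails with probability at most $n/d$. ∎

## 4 A Regularity Lemma for Arbitrary Classes

In this section, $X$ and $\Omega$ are finite and $H\subseteq\Omega^X$ is arbitrary.

A *box* $e$ assigns a non-empty set $e(x)\subseteq\Omega$ to each $x\in X$. Given a sequence $Z=(z_1,\dots,z_k)$ of individuals, we call $I\subseteq[k]$ *$e$-shattered* if every element of $\prod_{i\in I}e(z_i)$ equals $(h(z_i))_{i\in I}$ for some $h\in H$. Subsets of $e$-shattered sets are $e$-shattered.

The *defect* $\mathrm{def}(e,Z)$ is the least number of indices whose removal from $[k]$ leaves an $e$-shattered set. Adding an entry to $Z$ increases the defect by $0$ or $1$, so changing an entry changes it by at most $1$. Define

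$$\mathrm{def}_{\nu,k}(e)=\frac1k\,\mathbb E_{Z\sim\nu^k}[\mathrm{def}(e,Z)],\qquad \mathrm{miss}_\nu(e,h)=\Pr_{x\sim\nu}[h(x)\notin e(x)].$$

Large boxes rarely miss, and small boxes are easier to shatter. The next lemma achieves both properties.

**Lemma 4.1 (Regularity).** Let $k\ge1$ and $\delta\in(0,1/2)$. There are an integer $m$ with $k\le m=O(k\delta^{-5})$ and a randomized rule mapping $(X\times\Omega)^m$ to boxes, with the following property. For every $\nu$ and every $h\in H$, on input $(x_i,h(x_i))_{i\le m}$ with $x_i\sim\nu$ i.i.d., the output satisfies

$$\mathbb E[\mathrm{miss}_\nu(e,h)+\mathrm{def}_{\nu,k}(e)]\le\delta.$$

The implicit constant depends only on $|\Omega|$.

We need the following weighted form of Pajor's lemma.

**Claim 4.2.** Let $\kappa=\kappa_1\times\dots\times\kappa_N$ be a product distribution on $\Omega^N$. Let $W_i\subseteq\Omega$ be non-empty, with $\kappa_i(w)\ge\tau$ for all $w\in W_i$. Let $I\subseteq[N]$ contain each index independently with probability $\tau$. Then every $G\subseteq\Omega^N$ satisfies

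$$\Pr\Big[\prod_{i\in I}W_i\subseteq G|_I\Big]\ge\kappa(G).$$

For $I=\emptyset$, the event means $G\neq\emptyset$.

*Proof.* We use induction on $N$. The case $N=0$ is immediate. Let $G_w\subseteq\Omega^{N-1}$ be the slice of $G$ with last coordinate $w$. Let $\chi_w$ indicate that the event holds for $G_w$ and $I'=I\cap[N-1]$. Given $I'$, the event for $G$ has probability at least

$$(1-\tau)\max_{w\in\Omega}\chi_w+\tau\min_{w\in W_N}\chi_w\ \ge\ \sum_{w\in\Omega}\kappa_N(w)\chi_w.$$

This inequality is clear if the maximum is $0$ or the minimum is $1$. Otherwise the left side is $1-\tau$, and the right side omits a symbol of weight at least $\tau$. Taking expectations and using induction gives the lower bound $\sum_w\kappa_N(w)\,(\kappa_1\times\dots\times\kappa_{N-1})(G_w)=\kappa(G)$. ∎

*Proof of Lemma 4.1.* Put $\tau=\delta/(2|\Omega|)$, $N=\lceil8k/\tau\rceil$ and $m=LN$, where $L$ is chosen below. There are finitely many deterministic rules. By minimax, it suffices to find a good rule when $(\nu,h)$ is drawn from a known, finitely supported prior.

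Given $(\nu,h)$, draw $x_1,x_2,\dots$ i.i.d. from $\nu$. Write $\sigma_i=h(x_i)$ and $D_t=(x_i,\sigma_i)_{i\le t}$. Let

$$\eta_t=\mathrm{Ent}(\sigma_{t+1}\mid D_t,x_{t+1})$$

be the conditional Shannon entropy in nats. The pairs $(x_i,\sigma_i)$ are exchangeable, so $\eta_t$ is non-increasing. It lies in $[0,\ln|\Omega|]$. Fix $t\in\{0,N,\dots,(L-1)N\}$ with $\eta_t-\eta_{t+N}\le(\ln|\Omega|)/L$.

Let $\kappa_x$ be the conditional law of $\sigma_{t+1}$ given $D_t$ and $x_{t+1}=x$, chosen arbitrarily when this event has probability zero. The rule outputs

$$e(x)=\{w:\kappa_x(w)\ge\tau\}.$$

These sets are non-empty, and $\mathbb E[\mathrm{miss}_\nu(e,h)]\le|\Omega|\tau=\delta/2$.

To bound the defect, let $Z=(x_{t+1},\dots,x_{t+N})$ and $\kappa=\prod_{i\le N}\kappa_{x_{t+i}}$. Let $G\subseteq\Omega^N$ be the set of labelings of $Z$ by $H$. The conditional law $Q$ of $(\sigma_{t+1},\dots,\sigma_{t+N})$ given $(D_t,Z)$ is supported on $G$. Thus $\mathrm{KL}(Q\|\kappa)\ge-\ln\kappa(G)$ by Jensen's inequality. Exchangeability and the chain rule give

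$$\mathbb E[\mathrm{KL}(Q\|\kappa)]=N\eta_t-\sum_{i=1}^N\mathrm{Ent}(\sigma_{t+i}\mid D_t,Z,\sigma_{t+1},\dots,\sigma_{t+i-1}).$$

Conditioning on all the other labels of $Z$ shows that each summand is at least $\eta_{t+N-1}\ge\eta_{t+N}$. Hence

$$\mathbb E[-\ln\kappa(G)]\le N(\ln|\Omega|)/L.\tag{4}$$

Fix $(D_t,Z)$, draw $I$ as in Claim 4.2, and let $F=\mathrm{def}(e,Z_I)$. That claim and bounded differences give

$$\kappa(G)\le\Pr_I[F=0]\le\exp\big(-2(\mathbb E_IF)^2/N\big).$$

By (4) and Jensen's inequality, the overall expectation of $F$ is at most $N\sqrt{(\ln|\Omega|)/(2L)}$.

By Chebyshev's inequality, $|I|\ge k$ with probability at least $1/2$. Given $(\nu,h,D_t,I)$, the entries of $Z_I$ are i.i.d. from $\nu$. Monotonicity of the defect now gives

$$\mathbb E[\mathrm{def}_{\nu,k}(e)]\le\frac{2N}{k}\sqrt{\frac{\ln|\Omega|}{2L}}.$$

Since $N/k=O(1/\delta)$, this is at most $\delta/2$ for some $L=O(\delta^{-4})$. ∎

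## 5 Upper Bound

The main case of Theorem 3.1 is that of a marginal spread over many individuals. Throughout this section, $\varepsilon$ is below a sufficiently small constant.

**Lemma 5.1.** Let $X$ be finite. There are $\theta>0$ with $1/\theta=O(d\,\varepsilon^{-|A|-20})$ and a learner using

$$n_1=O\big(d\,\varepsilon^{-|A|-27}+\varepsilon^{-|Y|-10}\big)$$

data points such that $\mathbb E[(\mathrm{err}_\mu(f)-\gamma(d))_+]=O(\varepsilon)$ for every consistent $\mu$ with $\sum_x\nu(x)^2\le\theta$.

We derive the theorem from this lemma before constructing the learner.

*Proof of Theorem 3.1.* It suffices to obtain the guarantee with $O(\varepsilon)$ in place of $\varepsilon$.

Suppose first that $X$ is finite. Put $L=\lceil\varepsilon^{-2}\rceil$, draw $n_0=\lceil L/(\varepsilon^3\theta)\rceil$ data points, and let $X_0$ be the set of individuals seen at least $L$ times.

For $x\in X_0$, let $\tilde p_x$ be its empirical label distribution, and let $f(x)$ minimize $\ell(a,\tilde p_x,B(x))$. Then

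$$\ell(f(x),p_x,B(x))\le\gamma_{\rm pt}+2\|\tilde p_x-p_x\|_1.$$

Given the sampled individuals, $\mathbb E\|\tilde p_x-p_x\|_1\le\sqrt{|Y|/L}=O(\varepsilon)$.

Let $N_x$ count the occurrences of $x$. Since $N_x$ is binomial,

$$\nu(x)\Pr[N_x<L]\le\nu(x)\,\mathbb E\Big[\frac{L}{1+N_x}\Big]\le\frac L{n_0+1}.$$

Markov's inequality shows that $\sum_{x\notin X_0}\nu(x)^2\le\varepsilon^2\theta$ with probability at least $1-\varepsilon$.

Now draw $\lceil n_1/\varepsilon^2\rceil$ more data points. Define $f$ outside $X_0$ by applying Lemma 5.1 to the first $n_1$ of them that lie outside $X_0$, or arbitrarily if there are too few. Let $\rho=\nu(X\setminus X_0)$, and let $\mu'$ be $\mu$ conditioned on $x\notin X_0$. Then

$$\mathrm{err}_\mu(f)-\gamma(d)\le2\sum_{x\in X_0}\nu(x)\|\tilde p_x-p_x\|_1+\rho\,(\mathrm{err}_{\mu'}(f)-\gamma(d))_+,$$

where the last term is absent if $\rho=0$. If $\rho<\varepsilon$, that term is at most $2\varepsilon$. If $\rho\ge\varepsilon$ and the bound on squared masses holds, then $\mu'$ satisfies the hypothesis of Lemma 5.1. In this case there are too few points with probability at most $\varepsilon$, by Markov's inequality for the waiting time. This proves the theorem for finite $X$.

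For infinite $X$, regard a learner as a map from $(X\times Y)^n$ to Radon probability measures on the compact space $A^X$. These maps form a compact set in the product of the weak-$*$ topologies. For finitely supported $\mu$, the function $\mathrm{err}_\mu$ is continuous, so the desired guarantee is a closed condition.

Restricting the classes to a finite domain cannot increase $\gamma(d)$. Hence any finitely many of these conditions can be met together, and by compactness one learner meets all of them. Finally, every consistent $\mu$ is a total variation limit of its conditionings on finite sets of individuals. The sample laws converge and the errors converge uniformly in $f$, so the guarantee passes to $\mu$. ∎

### 5.1 Predicting at One Individual

Call a possibly empty set $P\subseteq\mathcal Q$ *good* if every pattern $P'\subseteq P$ with at most $|A|+1$ pairs has dimension at least $d$.

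**Claim 5.2.** For every good $P$ and every $\bar p\in\Delta(Y)$, there is $q(P,\bar p)\in\Delta(A)$ such that

$$\mathbb E_{a\sim q(P,\bar p)}\,\mathbb E_{p\sim\pi}[\ell(a,p,W)]\le\gamma(d)+O(\varepsilon)$$

for every $(V,W)\in P$ and every distribution $\pi$ on $\mathrm{conv}(C_V)$ whose mean is within $2\varepsilon$ of $\bar p$.

*Proof.* Splitting each $p$ into a mixture of elements of $C_V$ preserves the mean and, by convexity, does not decrease the loss. So we may assume $\pi\in\Delta(C_V)$.

For each $(V,W)\in P$, the vectors $(\mathbb E_{p\sim\pi}[\ell(a,p,W)])_{a\in A}$ for admissible $\pi$ form a compact convex set $K_{V,W}$. If all these sets are empty, there is nothing to prove. Otherwise let $K$ be the convex hull of their union. By minimax,

$$\min_{q\in\Delta(A)}\max_{u\in K}\langle q,u\rangle=\max_{u\in K}\min_{a\in A}u_a.$$

By Carathéodory's theorem, a maximizer $u$ is a convex combination of at most $|A|+1$ vectors from distinct sets $K_{V_j,W_j}$. These pairs form a pattern $P'$ of dimension at least $d$. The associated distributions $\pi_j$ have means within $4\varepsilon$ of each other.

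The requirement that the means be equal is a linear system on the polytope $\prod_j\Delta(C_{V_j})$. The task has only finitely many such systems. By compactness, an infeasible one is always violated by at least a constant, so ours is feasible when $\varepsilon$ is small. Hoffman's bound then lets us make the means equal by moving each $\pi_j$ by $O(\varepsilon)$. Thus $\min_au_a\le\mathrm{val}(P')+O(\varepsilon)\le\gamma(d)+O(\varepsilon)$. ∎

If $P$ is not good, define $q(P,\bar p)$ arbitrarily.

### 5.2 The Learner

Apply Lemma 4.1 to $H=S\times B\subseteq(\Gamma\times\Sigma)^X$ with

$$k=\lceil d\,\varepsilon^{-|A|-2}\rceil,\qquad\delta=\varepsilon^3,\qquad\text{so that}\qquad m=O(d\,\varepsilon^{-|A|-17}).$$

Replace each set $e(x)$ by the product $V_e(x)\times W_e(x)$ of its projections. This does not increase the miss probability. Since $H$ is a product, it preserves the $e$-shattered sets. We may therefore regard boxes as maps $X\to\mathcal Q$.

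Fix an $\varepsilon$-net of $\Delta(Y)$ of size $O(\varepsilon^{-|Y|})$, and let $[p]$ be a net point nearest to $p$. For a large constant $C$, set $1/\theta=Cm\varepsilon^{-3}$. Let $n_2$ be $C(m+\varepsilon^{-|Y|})\varepsilon^{-5}$, rounded up to a multiple of $k$.

> **Algorithm 1: Learning a finite task under a spread marginal**
>
> For every $x$, initialize $P(x)=\emptyset$ and let $\hat p(x)\in\Delta(Y)$ be uniform. Repeat the following for $\lceil\varepsilon^{-5}\rceil$ rounds.
>
> 1. Draw $m$ fresh individuals and fresh randomness for the rule of Lemma 4.1. Run the rule on all $|\Gamma\times\Sigma|^m$ labelings, and let $\mathcal E$ be the set of resulting boxes.
> 2. The *cells* of $e\in\mathcal E$ are the level sets of $x\mapsto(P(x),[\hat p(x)],e(x))$. Let $\mathcal C$ contain all $c:X\to\{\pm1\}^Y$ that are constant on each cell of some $e\in\mathcal E$.
> 3. From $n_2$ fresh data points, estimate the following for all $e\in\mathcal E$ and $c\in\mathcal C$:
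> $$\mathrm{def}_{\nu,k}(e),\qquad\mathrm{new}(e)=\Pr_{x\sim\nu}[e(x)\notin P(x)],\qquad\mathrm{cor}(c)=\mathbb E_\mu\langle c(x),\delta_y-\hat p(x)\rangle.$$
> Use empirical averages, taken over blocks of size $k$ for the defect.
> 4. If some $e$ has estimated defect at most $2\varepsilon^2$ and estimated $\mathrm{new}(e)>2\varepsilon$, choose one such $e$ and add $e(x)$ to $P(x)$ for every $x$.
> 5. Otherwise, if some $c$ has estimated $\mathrm{cor}(c)>2\varepsilon^2$, choose one such $c$. Replace each $\hat p(x)$ by the Euclidean projection of $\hat p(x)+\varepsilon^2c(x)/|Y|$ onto $\Delta(Y)$.
>
> Choose a round $t$ uniformly at random, and take $(P,\hat p)$ as they were at the start of that round. Draw $f(x)\sim q_x:=q(P(x),[\hat p(x)])$ independently for each $x$, and output $f$.

Let $E_1$ be the event that all estimates in all rounds have error at most $\varepsilon^2$. Let $E_2$ be the event that round $t$ makes no update.

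**Claim 5.3.** $\Pr[E_1\cap E_2]\ge1-O(\varepsilon)$.

*Proof.* A round makes $\exp(O(m+\varepsilon^{-|Y|}))$ estimates. Each is unbiased and changes by $O(1/n_2)$ when one data point changes. Bounded differences and a union bound give failure probability at most $\varepsilon^6$ per round. Hence $\Pr[\neg E_1]=O(\varepsilon)$.

Assume $E_1$. An update in Step 4 increases $\mathbb E_\nu|P(x)|$ by more than $\varepsilon$, so there are at most $|\mathcal Q|/\varepsilon$ such updates. An update in Step 5 has $\mathrm{cor}(c)>\varepsilon^2$. It decreases $\mathbb E_\nu\|\hat p(x)-p_x\|_2^2$ by at least

$$\frac{2\varepsilon^2}{|Y|}\mathrm{cor}(c)-\frac{\varepsilon^4}{|Y|}\ge\frac{\varepsilon^4}{|Y|}.$$

This potential is initially at most $2$. Thus only $O(\varepsilon^{-4})$ rounds make an update, and $t$ is one of them with probability $O(\varepsilon)$. ∎

From now on, $P$ and $\hat p$ are those used for the output, and $\mathcal E$ is the family built in round $t$. The next claim is where shattering enters the analysis.

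**Claim 5.4.** On $E_1$, the set $X_{\rm bad}=\{x:P(x)\text{ is not good}\}$ has mass $O(\varepsilon)$.

*Proof.* Let $e_1,\dots,e_K$ be the boxes added before round $t$. Then $K\le|\mathcal Q|/\varepsilon$, and $\mathrm{def}_{\nu,k}(e_i)\le3\varepsilon^2$ for each $i$.

Draw an auxiliary sequence $Z\sim\nu^k$. Delete entries so that the remaining individuals are distinct and $e_i$-shattered for every $i$. In expectation, at most $3K\varepsilon^2k+k^2\theta$ deletions suffice.

Put $r=|A|+1$. For each remaining $x\in X_{\rm bad}$, choose indices $i_1,\dots,i_r$, allowing repetition, such that the pattern $\{e_{i_1}(x),\dots,e_{i_r}(x)\}$ has dimension less than $d$. Group these individuals according to both the indices and the values $e_{i_1}(x),\dots,e_{i_r}(x)$. There are at most $(K|\mathcal Q|)^r$ groups. Each group is shattered by its own pattern, so it has fewer than $d$ members. Taking expectations,

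$$k\,\nu(X_{\rm bad})\le(K|\mathcal Q|)^r\,d+3K\varepsilon^2k+k^2\theta=O(\varepsilon k).\qquad∎$$

*Proof of Lemma 5.1.* Algorithm 1 uses $\lceil\varepsilon^{-5}\rceil(m+n_2)$ data points, which is within the stated bound. Let $s\in S$ witness the consistency of $\mu$, and let $b\in B$ attain $\mathrm{err}_\mu(f)$.

The model $f$, and hence $b$, depends only on $t$, the rounds before $t$, and the final random draws. So the pair $(s,b)$ is independent of the individuals and randomness used in Step 1 of round $t$. Let $e\in\mathcal E$ be the box obtained from the labeling by $(s,b)$. By Lemma 4.1 and Markov's inequality, with probability at least $1-\varepsilon$,

$$\mathrm{miss}_\nu(e,(s,b))+\mathrm{def}_{\nu,k}(e)\le\varepsilon^2.\tag{5}$$

Next, condition on $t$ and all rounds, leaving only the draws of $f(x)$ random. By bounded differences, with probability at least $1-|\mathcal E|\exp(-\varepsilon^2/(2\theta))\ge1-\varepsilon$, every $e'\in\mathcal E$ satisfies

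$$\mathbb E_{x\sim\nu}[\ell(f(x),p_x,W_{e'}(x))]\le\mathbb E_{x\sim\nu}\mathbb E_{a\sim q_x}[\ell(a,p_x,W_{e'}(x))]+\varepsilon.\tag{6}$$

Assume $E_1$, $E_2$, (5) and (6), which hold together with probability $1-O(\varepsilon)$. Since $b(x)\in W_e(x)$ outside a set of mass at most $\varepsilon^2$,

$$\mathrm{err}_\mu(f)\le\mathbb E_{x\sim\nu}\mathbb E_{a\sim q_x}[\ell(a,p_x,W_e(x))]+O(\varepsilon).\tag{7}$$

By (5), the box $e$ passes the defect test. No update was made, so $\mathrm{new}(e)\le3\varepsilon$, and $\mathrm{cor}(c)\le3\varepsilon^2$ for every $c\in\mathcal C$. Choosing the best signs on each cell $G$ of $e$ gives

$$\sum_G\big\|\mathbb E_\nu[(p_x-\hat p(x))\mathbf 1(x\in G)]\big\|_1\le3\varepsilon^2.$$

Trim each cell by removing the individuals with $(s(x),b(x))\notin V_e(x)\times W_e(x)$. The sum above is then at most $5\varepsilon^2$. Hence the trimmed cells with $\|\mathbb E[p_x-\hat p(x)\mid x\in G]\|_1>\varepsilon$ have total mass at most $5\varepsilon$.

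Together with Claim 5.4, this shows that all but $O(\varepsilon)$ of the mass lies in trimmed cells on which:

- $P(x)$ is good and contains $e(x)=(V,W)$;
- every $p_x$ of positive mass lies in $\mathrm{conv}(C_V)$;
- the conditional mean of $p_x$ is within $2\varepsilon$ of $[\hat p(x)]$.

On each such cell, $q_x$ is constant. Apply Claim 5.2 with $\pi$ equal to the conditional law of $p_x$. It follows that the right side of (7) is at most $\gamma(d)+O(\varepsilon)$. Since $\mathrm{err}_\mu(f)-\gamma(d)\le2$ always, the lemma follows. ∎

## 6 A Finite Basis and Sample Complexity Duality

Fix finite alphabets $\Omega_1,\dots,\Omega_l$. A *system* is a tuple $\mathbf H=(H_1,\dots,H_l)$ of classes $H_i\subseteq\Omega_i^X$ on a common domain. A *task on systems* specifies two lists of indices, with repetition allowed, and a finite task over the corresponding product alphabets. Its classes $S$ and $B$ are the products of the listed classes.

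Write $\mathbf K\preceq\mathbf H$ if every finite subset $T$ of the domain of $\mathbf K$ has an injection $\iota:T\to X$ such that $K_i|_T\subseteq\{h\circ\iota:h\in H_i\}$ for all $i$.

A system is *homogeneous* if its domain is $\mathbb N$ and each class has the form

$$K_i=\bigcup_{U\in\mathcal U_i}U^{\mathbb N}$$

for a non-empty family $\mathcal U_i$ of non-empty subsets of $\Omega_i$. It is *canonical* if it is homogeneous or its domain is $\{1\}$. There are finitely many canonical systems.

**Theorem 6.1.** For every task on systems and every system $\mathbf H$,

$$R_\infty(\mathbf H)=\max\{R_\infty(\mathbf K):\mathbf K\text{ canonical},\ \mathbf K\preceq\mathbf H\}.$$

**Corollary 6.2.** For two tasks on systems over the same alphabets, the following are equivalent.

1. On every system, learnability of the first task implies learnability of the second.
2. This implication holds on every canonical system.
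3. There are constants $c,C>0$ such that, on every system and for every $n$, if the first task has $R_n\le c$, then the second can be learned to expected error $\varepsilon\in(0,1/2)$ from $C(n+1)^2\varepsilon^{-C}$ data points.

If the first task is plain, $(n+1)^2$ can be replaced by $n+1$. For tasks described by rational numbers, these conditions are decidable.

Sample complexity duality is the case in which the second task swaps the roles of two classes. The counterexamples in [HP23] for correlation maximization and regression use finite restrictions of homogeneous systems. Corollary 6.2 shows that canonical counterexamples always suffice.

We use two observations. A product class realizes $V^T$ if and only if each factor realizes $U^T$, where $U$ is the corresponding projection of $V$. Also, in a homogeneous system, $K_i$ realizes $U^T$ for a set with $|T|\ge|U|$ if and only if $U$ is contained in a member of $\mathcal U_i$. In particular, a pattern of infinite dimension in a homogeneous system shatters every finite set.

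**Claim 6.3.** Suppose a pattern $P$ shatters a non-empty set $T$ in $\mathbf H$. Then $P$ has infinite dimension in a homogeneous system $\mathbf K$ whose restriction to some set of at least $|T|/\prod_i|\Omega_i|$ individuals is $\preceq\mathbf H$.

*Proof.* Fix $h_i\in H_i$, and choose $T'\subseteq T$ of the stated size on which every $h_i$ is constant. Let $\mathcal U_i$ consist of all non-empty $U$ with $U^{T'}\subseteq H_i|_{T'}$. These families are non-empty, and they contain the relevant projections of the sets in $P$. They define the required $\mathbf K$. ∎

*Proof of Theorem 6.1.* Both $\gamma_{\rm pt}$ and the pattern dimensions are monotone under $\preceq$. So Corollary 3.3 gives the inequality "$\ge$".

If $R_\infty(\mathbf H)=\gamma_{\rm pt}$, this value is attained by restricting to one individual, because $(S(x),B(x))$ takes finitely many values. Otherwise it is the value of a pattern $P$ of infinite dimension. Apply Claim 6.3 to arbitrarily large sets. Some $\mathbf K$ occurs for unboundedly large sets, so $\mathbf K\preceq\mathbf H$ and $R_\infty(\mathbf K)\ge\mathrm{val}(P)$. ∎

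*Proof of Corollary 6.2.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume condition 2. Let $2c$ be the least positive value of $R_\infty$ for the first task on a canonical system, or $1$ if there is none. Suppose the first task has $R_n(\mathbf H)\le c$.

On every restriction to one individual, the first task has $R_\infty\le c$ and is therefore learnable. By condition 2, the second task has $\gamma_{\rm pt}\le0$ on $\mathbf H$.

Now let a pattern of positive value for the second task shatter a set of size $D\ge1$. Claim 6.3 gives a homogeneous $\mathbf K$ on which the second task is not learnable, and $\mathbf H$ contains its restriction to $D'=\Omega(D)$ individuals. By condition 2, the first task has $R_\infty(\mathbf K)\ge2c$. By homogeneity, it has $\gamma(D')\ge2c$ on $\mathbf H$.

Theorem 3.2 gives $D'\le n(n+1)/c$, or $D'\le2n/c$ in the plain case. Condition 3 follows from Theorem 3.1.

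Finally, the observations above identify the patterns of infinite dimension in each canonical system. The statements $\mathrm{val}(P)>0$ and $\gamma_{\rm pt}>0$ are first-order sentences over the ordered field of reals, and such sentences are decidable [Tar51]. Hence condition 2 is decidable. ∎

## 7 Real-Valued Classes

Keep $A$ and $Y$ finite. Let $\Sigma$ be a compact metric space, and let $\ell:A\times Y\times\Sigma\to[-1,1]$ be continuous. Let $S\subseteq(\Delta(Y)\cup\{*\})^X$ and $B\subseteq\Sigma^X$. Consistency now means $p_x=s(x)$ on the support, for some $s\in S$. Define $R_\infty$ and $\gamma_{\rm pt}$ as before, with suprema over $B(x)$.

A *weighted pattern* is a finite tuple $(\lambda_j,\pi_j,W_j)_j$. Here $\lambda$ is a probability vector, the $\pi_j$ are finitely supported distributions on $\Delta(Y)$ with a common mean, and the $W_j\subseteq\Sigma$ are finite and non-empty. Its value is $\min_a\sum_j\lambda_j\mathbb E_{p\sim\pi_j}[\ell(a,p,W_j)]$.

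We call it *unbounded* if, for every $\eta>0$, there are arbitrarily large finite sets $T$ with the following property for each $j$. Every element of $\mathrm{supp}(\pi_j)^T$ is pointwise within $\eta$ of an element of $S|_T$, and every element of $W_j^T$ is pointwise within $\eta$ of an element of $B|_T$.

**Theorem 7.1.** $R_\infty$ is the larger of $\gamma_{\rm pt}$ and the supremum of the values of unbounded weighted patterns.

*Proof.* Let $\omega$ be the modulus of continuity of $\ell$ in its last argument.

For the lower bound, repeat the proof of Theorem 3.2 with an approximating source and benchmark. The law of the sample changes by at most $n\eta$ in total variation, and the loss changes by at most $\eta+\omega(\eta)$. For fixed $n$, let $\eta\to0$ and $|T|\to\infty$.

For the upper bound, suppose $R_\infty>\gamma_{\rm pt}$. Cover $\Delta(Y)$ by finitely many polytopes in $\Delta(Y)$ of diameter at most $\eta$. Introduce a source symbol $v$ for each polytope, let $C_v$ be its vertex set, and put $C_*=\emptyset$. Replace each $s(x)\ne*$ by a symbol whose polytope contains it. Replace each $b(x)$ by a nearest point in a finite $\eta$-net of $\Sigma$.

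This is a finite task. Consistent distributions remain consistent, and errors change by at most $\omega(\eta)$. Its one-individual error is at most $\gamma_{\rm pt}+\eta+\omega(\eta)$. For small $\eta$, Corollary 3.3 therefore gives a pattern of infinite dimension and value at least $R_\infty-\omega(\eta)$.

Take optimal $\lambda$ and $\pi_j$ in (3). By Carathéodory's theorem, we may keep at most $|A|+1$ components. We may also reduce each $\pi_j$ to at most $|A|+|Y|+1$ atoms, preserving its mean and its vector of expected losses. In $W_j$, keep one maximizer for each prediction and atom.

The resulting weighted patterns have size bounded independently of $\eta$. So their weights and points converge along a sequence $\eta\to0$. The limit has a common mean and value at least $R_\infty$. It is unbounded by the triangle inequality. ∎

## 8 Online Learning

Fix a plain finite task. A sequence $(x_t,y_t)_{t\le n}$ is *consistent* if some $s\in S$ has $\delta_{y_t}\in C_{s(x_t)}$ for all $t$. An online learner chooses $q_t\in\Delta(A)$ from $x_t$ and the earlier data points. We extend $\ell$ linearly to distributions over $A$ and $\Sigma$, and define

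$$O_n=\inf_{\text{learners}}\ \sup_{\text{consistent sequences}}\ \sup_{b\in B}\ \frac1n\sum_{t=1}^n\ell(q_t,y_t,b(x_t)).$$

An *online pattern* is a non-empty set $U\subseteq Y\times\Sigma^r$. Its value is

$$\mathrm{val}(U)=\max_{\lambda\in\Delta([r]),\,\pi\in\Delta(U)}\ \min_{a\in A}\ \sum_{j=1}^r\lambda_j\,\mathbb E_{(y,w_1,\dots,w_r)\sim\pi}[\ell(a,y,w_j)].$$

A tuple $(s,b_1,\dots,b_r)$ *allows* the symbol $(y,w_1,\dots,w_r)$ at $x$ if $\delta_y\in C_{s(x)}$ and $b_j(x)=w_j$ for all $j$. A *$U$-tree* is a complete tree whose internal nodes carry individuals and have one outgoing edge for each element of $U$. A set of tuples *shatters* it if, on each root-to-leaf path, one tuple allows every edge at the node it leaves. Let $\mathrm{Ldim}_U(S,B)$ be the supremum of the depths of $U$-trees shattered by $S\times B^r$.

**Theorem 8.1.** We have

$$\lim_{n\to\infty}O_n=\gamma_{\rm on}:=\max\{\mathrm{val}(U):r\le|A|+1,\ \mathrm{Ldim}_U(S,B)=\infty\}.$$

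The restriction on $r$ does not affect the maximum. By Carathéodory's theorem, $\lambda$ needs at most $|A|+1$ nonzero entries, and deleting the other coordinates preserves infinite dimension.

**Claim 8.2.** For each $r$ there is $D<\infty$, depending on the classes, with the following property. For each $k$ there are at most $(1+k|Y||\Sigma|^r)^D$ experts, each choosing $q_i$ from $x_1,\dots,x_i$ alone. For every consistent sequence of length $k$ and all $b_1,\dots,b_r\in B$, one expert satisfies

$$\frac1r\sum_{j=1}^r\ell(q_i,y_i,b_j(x_i))\le\gamma_{\rm on}$$

in all but $D$ rounds.

*Proof.* Let $D$ be the sum of the finite values of $\mathrm{Ldim}_U$ over all $U\subseteq Y\times\Sigma^r$. Maintain a set of tuples, initially $S\times B^r$.

Given $x_i$, consider each $U$ of finite dimension. For some $u\in U$, keeping only the tuples that allow $u$ at $x_i$ lowers the maximum depth of a shattered $U$-tree, where the empty set has depth $-1$. Otherwise we could build a deeper tree rooted at $x_i$. Mark one such $u$.

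The set of unmarked symbols is empty or has infinite dimension. By minimax, some $q_i$ has average loss at most $\gamma_{\rm on}$ on every unmarked symbol. Predict this $q_i$.

Restrict the set of tuples only when the true symbol $(y_i,b_1(x_i),\dots,b_r(x_i))$ is marked. The true tuple always survives, so this happens at most $D$ times. An expert guesses these rounds and their symbols, and simulates the procedure. It predicts arbitrarily if its set becomes empty. ∎

*Proof of Theorem 8.1.* For the lower bound, take a shattered $U$-tree of depth $n$ and follow edges drawn i.i.d. from an optimal $\pi$. Each $q_t$ is independent of the next edge. Averaging the benchmarks for the path with weights $\lambda$ gives $O_n\ge\mathrm{val}(U)$.

For the upper bound, fix $\varepsilon>0$, put $r=\lceil|\Sigma|/\varepsilon^2\rceil$, and let $k$ be large. Suppose $O_n>\gamma_{\rm on}+4\varepsilon$ for some $n$ that is sufficiently large in terms of $k$.

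Learners form a compact convex set in the product topology. By minimax, there is a finitely supported joint distribution of a consistent sequence and a benchmark $b$ such that the numbers

$$v_t=\mathbb E\Big[\min_{a\in A}\mathbb E[\ell(a,y_t,b(x_t))\mid\mathcal F_{t-1},x_t]\Big]$$

have average greater than $\gamma_{\rm on}+4\varepsilon$. Here $\mathcal F_t$ is generated by the first $t$ data points. At least $\varepsilon n/2$ times satisfy $v_t\ge\gamma_{\rm on}+3\varepsilon$.

For two such times $t<u$, let $\beta_{t,u}\in\Delta(\Sigma)$ be the conditional law of $b(x_t)$ given $\mathcal F_{u-1}$. Color the pair by

$$\big\lfloor|\Sigma|\,\varepsilon^{-2}\,\mathbb E\|\beta_{t,u}\|_2^2\big\rfloor.$$

Ramsey's theorem gives times $t_1<\dots<t_{k+1}$ whose pairs all have one color. Put $\beta_i=\beta_{t_i,t_{i+1}}$. Since $\beta_{t,u}$ is a martingale in $u$, we have $\mathbb E\|\beta_i-\beta_{t_i,t_{k+1}}\|_2^2\le\varepsilon^2/|\Sigma|$. Hence $\mathbb E\|\beta_i-\beta_{t_i,t_{k+1}}\|_1\le\varepsilon$.

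Draw $b_1,\dots,b_r$ independently from the conditional law of $b$ given $\mathcal F_{t_{k+1}-1}$. Let $\hat\beta_i$ be the empirical law of $b_1(x_{t_i}),\dots,b_r(x_{t_i})$. Then

$$\mathbb E\|\hat\beta_i-\beta_i\|_1\le\sqrt{|\Sigma|/r}+\varepsilon\le2\varepsilon.$$

On the times $t_1,\dots,t_k$, run Hedge over the experts of Claim 8.2 with losses $\ell(\cdot,y_{t_i},\beta_i)$. The $i$-th loss is known before time $t_{i+1}$. So the resulting prediction $q_i$ is determined by $\mathcal F_{t_i-1}$ and $x_{t_i}$. Comparing with the expert for $b_1,\dots,b_r$ gives

$$\frac1k\sum_{i=1}^k\mathbb E[\ell(q_i,y_{t_i},\beta_i)]\le\gamma_{\rm on}+2\varepsilon+o(1)\qquad(k\to\infty).$$

On the other hand, $q_i$ and $y_{t_i}$ are $\mathcal F_{t_{i+1}-1}$-measurable. Each summand therefore equals $\mathbb E[\ell(q_i,y_{t_i},b(x_{t_i}))]$, which is at least $v_{t_i}\ge\gamma_{\rm on}+3\varepsilon$. This is a contradiction for large $k$. ∎

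## Appendix A Examples

### A.1 A Task with a Slow Rate

Let $r\ge2$, $A=Y=\Gamma=[r]$, $C_y=\{\delta_y\}$ and $\Sigma=\{0,\dots,r\}$. Put $\ell(a,y,w)=\mathbf 1(a=w\text{ and }a\ne y)$. On $X=\mathbb N^r$, take $S=Y^X$, and let $B$ consist of the functions $b_{i,c}(x)=i\cdot\mathbf 1(x_i=c)$ for $i\in[r]$ and $c\in\mathbb N$.

**Proposition A.1.** This task has $\gamma_{\rm pt}=0$ and $d^*=1$, but $R_n=\Omega(n^{-1/r})$.

*Proof.* Predicting the true label has loss $0$, so $\gamma_{\rm pt}=0$. In a pattern of positive value, every $i\in[r]$ occurs in some $W_j$, since otherwise predicting $i$ has loss $0$. Each coordinate is then constant on a shattered set, so $d^*\le1$. The pattern $\{(Y,\{i\}):i\in[r]\}$ has positive value and dimension $1$.

Let $N=\lceil(2n)^{1/r}\rceil$. Use the uniform marginal on $[N]^r$ and a uniformly random source. In expectation, any learner mislabels mass at least $\frac12(1-\frac1r)\ge\frac14$. A mislabeled $x$ with $f(x)=i$ incurs loss $1$ against $b_{i,x_i}$. Only $rN$ benchmarks are involved, so $R_n\ge1/(4rN)$. ∎

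### A.2 A Task with Three Classes

To illustrate the use of (3), consider multi-group learning with groups $G\subseteq\{0,1\}^X$, hypotheses $H\subseteq\{\pm1\}^X$, and deterministic labels from $S\subseteq\{\pm1\}^X$. Here $B=\{gh:g\in G,h\in H\}$ and $\gamma_{\rm pt}\le0$. If label $1$ has frequency $u$, the terms in (3) are as follows.

| $W$ | $\{0\}$ | $\{1\}$ | $\{-1\}$ | $\{0,1\}$ | $\{0,-1\}$ | $\supseteq\{\pm1\}$ |
|---|---|---|---|---|---|---|
| $a=1$ | $0$ | $0$ | $1-2u$ | $0$ | $1-u$ | $1-u$ |
| $a=-1$ | $0$ | $2u-1$ | $0$ | $u$ | $0$ | $u$ |

A positive value requires $0<u<1$, so every $V_j$ equals $\{\pm1\}$. It also requires either a set containing $\{\pm1\}$, or a set $\{0,\sigma\}$ together with a set containing $-\sigma$. Conversely, $\{\pm1\}$ gives value $1/2$, and the two sets $\{0,\sigma\},\{-\sigma\}$ give value at least $1/6$.

By Corollary 3.3, the task is learnable exactly when there is a bound on the size of the sets that are shattered by $S$ and satisfy one of the following:

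1. the set lies in one group and is shattered by $H$;
2. the set is shattered by $G$ and lies in $\{x:h(x)\ne h'(x)\}$ for some $h,h'\in H$.

For the second condition, we use that $h$ is constant on at least half of the set.
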